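# A square-root law for the measurement of errors in the stochastic simulation of chemically reacting systems

Claude

*Autonomous unpublished manuscript*

## Abstract

When two sets of $N$ simulations are compared through histograms with $K$ bins, sampling noise can produce a distance of order $\sqrt{K/N}$, the self distance. This paper shows that much smaller distances can be measured if the propensity functions can be evaluated at states that the simulations have not visited. We consider networks confined to $K$ states, with bounded total propensity, at a fixed final time. Up to logarithmic factors, the $L_1$ distance between two networks can be estimated with root mean square error $\varepsilon$ at the expected cost of $\sqrt{K_*}/\varepsilon+1/\varepsilon^2$ runs. Here $K_*=O(nK)$, and $n$ is the number of steps in a run. Data from any source can be tested against a network with $\sqrt K/\varepsilon^2$ samples and $\sqrt{K_*}/\varepsilon^2$ runs. For $\tau$-leaping with sufficiently small $\tau$, the measurement error can be made proportional to $\tau$ at a cost independent of $\tau$. For general propensities known only through evaluation, the order $\sqrt K/\varepsilon$ is optimal up to logarithms for small $\varepsilon\ge K^{-1/2+\delta}$, for any fixed $\delta>0$. Methods that only follow reactions forward need nearly $K$ evaluations in the worst case.

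## 1. Introduction

Stochastic models of chemical kinetics are simulated exactly by Gillespie's stochastic simulation algorithm (SSA) [2], or approximately by methods such as $\tau$-leaping [3]. Their distributions are often multimodal, so a few moments are not enough to compare them. Cao and Petzold [1] posed two questions: how to measure the error of an approximate method, and how to compare a model with experiments. They proposed the $L_1$ distance between distributions, estimated from histograms.

They also identified an obstacle. Two sets of $N$ samples from the *same* distribution have a histogram distance of up to about $\sqrt{4K/(\pi N)}$ on average. This *self distance* hides the convergence of $\tau$-leaping at small stepsizes. It also makes joint distributions hard to compare, because the number of bins $K$ is the product of the ranges of the species.

Better statistics do little to change this. Estimating the distance within $\varepsilon$ from independent samples takes on the order of $K/(\varepsilon^2\log K)$ samples [4,5]. For fixed $\varepsilon$, testing whether two sampled distributions are equal takes $K^{2/3}$ samples [6]. If only about $\sqrt K$ observations are available, the test needs about $K$ simulations [7]. Integrating the master equation on the $K$ states [8] costs as much as $K$ runs.

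A reaction network, however, is more than a source of samples. Each state $y$ has a short list of possible predecessors $y-\nu_j$, and their propensities can be evaluated. We show that this information reduces the dependence on $K$ to a square root in both questions. Below, $\tilde O$ hides powers of $\log(K/\varepsilon)$. The constant $K_*$, defined in Section 2.2, is $O(nK)$ for runs of $n$ steps.

1. The distance between any two networks on $K$ states can be estimated within $\varepsilon$ in $\tilde O(\sqrt{K_*}/\varepsilon+1/\varepsilon^2)$ runs (Corollary 4.2). The work of $N$ runs thus gives an error of about $\sqrt{K_*}/N+1/\sqrt N$, in place of $\sqrt{K/N}$.
2. For approximate methods that satisfy a leap condition, and for $\tau$-leaping with small enough $\tau$, the measurement error vanishes together with the perturbation (Corollaries 4.3 and 4.4).
3. Samples from an experiment or from an arbitrary simulator can be tested against a network with $\tilde O(\sqrt K/\varepsilon^2)$ samples and $\tilde O(\sqrt{K_*}/\varepsilon^2)$ runs (Theorem 5.1).
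4. For general propensities known only through evaluation, $\sqrt K/\varepsilon$ is optimal up to logarithms in the range of Theorem 6.1. No method that only moves forward from the initial state can achieve it (Theorem 6.2).

Combining forward and backward computation is an established idea. Forward–reverse estimators were introduced for diffusions in [10] and used for reaction networks in [11]. The closest work is that of Banerjee and Lofgren [13], who use the reverse push of [12] to estimate one transition probability of size at least $\delta$. Their cost is of order $\delta^{-1/2}$ for a uniformly random target. Lofgren [14, Section 6.2] also uses reverse push to sample paths conditioned on their endpoint. Our backward sweep is a variant of reverse push.

The first new ingredient is an exact sampler for $m$ independent conditioned paths at $\tilde O(\sqrt{mK_*}+m)$ runs in total. Their endpoints are drawn from the law of the chain, with no lower bound on their probabilities. The second is a filter that allows testing without evaluating the model at every data point. We combine these with multilevel Monte Carlo [15], which Price, Tian, Xun and Zhu [16] applied to distances between laws of whole sequences. We also use the statistic of [6] and the reduction of $L_1$ testing to $L_2$ testing on buckets, as in [17].

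Section 2 fixes the model. Section 3 constructs the sampler. Sections 4 and 5 treat the two questions of [1], and Section 6 gives the lower bounds. Section 7 discusses what remains open.

## 2. Background

### 2.1. SSA and approximate methods

A network has $M$ channels with state change vectors $\nu_j\in\mathbb Z^d$ and propensities $a_j(x)$. It starts at $x_0$ and is observed at time $T$, when its law is $p_T$. We assume throughout:

* There is a set $S$ of $K\ge2$ states, containing $x_0$, such that $a_j(x)=0$ unless both $x$ and $x+\nu_j$ lie in $S$.
* A bound $\Lambda\ge a_0(x):=\sum_{j=1}^M a_j(x)$ is known.
* Each $a_j(x)$ can be evaluated at any $x$.

The distance of interest is
$$D(p,q)=\sum_y|p(y)-q(y)|.$$
An unbounded network is put in this form by choosing a box $S$ and suppressing the reactions that leave it. This changes its law in $D$ by at most twice the exit probability. Then $K$ is the number of unit bins in the joint histogram.

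We use the uniformized form of the SSA. A Poisson clock of rate $\Lambda$ rings $R$ times in $[0,T]$. At each ring, label $j\ge1$ is chosen with probability $\pi_j(x)=a_j(x)/\Lambda$, and channel $j$ fires. With the remaining probability $\pi_0(x)$, label $0$ is chosen and nothing happens.

An *approximate method* uses the same clock, but replaces $a_j(x)$ by values $\tilde a_j$ with sum at most $\Lambda$. These are computed from the earlier labels and the ring times so far. A firing that would leave $S$ is cancelled. Explicit $\tau$-leaping takes $\tilde a_j=a_j(\tilde x)$, where $\tilde x$ is the state at the start of the current leap. By Poisson thinning, this is the method of [3] as long as nothing is cancelled.

### 2.2. Layered chains

A *layered chain* consists of finite sets $S_0=\{o\},S_1,\dots,S_n$ and stochastic matrices $P_k$ from $S_{k-1}$ to $S_k$. Write $X_0,\dots,X_n$ for its path, $p_k$ for the law of $X_k$, $p=p_n$, and $K=|S_n|$.

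A *probe* at $z\in S_k$ returns the nonzero entries of the row $P_{k+1}(z,\cdot)$ and of the column $P_k(\cdot,z)$. Simulating a path takes $n$ probes, so we call any $n$ probes a *run*. We assume exact arithmetic and exact Poisson and uniform variates. For the chains built from networks, the remaining work in our algorithms is $O(M)$ operations on states per probe, up to logarithmic factors.

Define row vectors
$$\mu_0=0,\qquad \mu_k=\max(1,\ \mu_{k-1}P_k)\quad(1\le k\le n),\tag{1}$$
with the maximum taken entrywise, and put $\mu=\mu_n$. We let $K_*$ denote any known upper bound on $\sum_y\mu(y)$. The algorithms use $K_*$ but never compute $\mu$. We always have $K_*\ge K$, and we may always take $K_*=\sum_k|S_k|$.

For a network, define its mean expansion rate by
$$\kappa=\frac1K\sum_{y\in S}\Big(\sum_j\big[a_j(y)-a_j(y-\nu_j)\big]\Big)_+\ \le\ \Lambda .$$

**Lemma 2.1.** *Let $0<\beta<1$ and $n=2+\lceil4\Lambda T+2\ln(3/\beta)\rceil$. Then $E[R^2;R\ge n-1]\le\beta$. There is a layered chain with $S_n=S$ whose path is a waiting period followed by the first $\min(R,n-1)$ rings of the SSA. For this chain, a probe takes $O(M)$ propensity evaluations, $D(p,p_T)\le2\beta$, and*
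$$\sum_y\mu(y)\ \le\ K+n+\kappa K\,\frac n\Lambda\ \le\ (n+1)(K+1).\tag{2}$$

The proof is in Appendix A. When $\Lambda T\ge\ln(3/\beta)$, the middle expression in (2) is $O(K(1+\kappa T)+n)$.

## 3. Backward sweeps and bridges

A *bridge* to $y$ is a path with the law of $(X_0,\dots,X_n)$ given $X_n=y$. We sample bridges by moving weight backward from $y$ until forward simulations can reach it.

**Definition 3.1.** Let $f\ge0$ be a function on $S_n$. Its *sweep* is defined by $g_n=f$ and, for $k=n,\dots,1$,
$$r_k=\min(g_k,1),\qquad h_k=g_k-r_k,\qquad g_{k-1}=P_kh_k .\tag{3}$$
Finally, $r_0=g_0$. Only nonzero entries are stored, and a probe is made only where $h_k(z)>0$.

**Lemma 3.1.** *The sweep takes at most $\langle\mu,f\rangle$ probes, and*
$$\langle p,f\rangle=\sum_{k=0}^n\langle p_k,r_k\rangle.\tag{4}$$

**Proof.** By (3), $\langle p_k,g_k\rangle=\langle p_k,r_k\rangle+\langle p_{k-1},g_{k-1}\rangle$. Summing over $k$ gives (4).

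Since $\mu_k\ge\mu_{k-1}P_k$, we likewise have $\langle\mu_k,g_k\rangle\ge\langle\mu_k,r_k\rangle+\langle\mu_{k-1},g_{k-1}\rangle$. Hence $\sum_{k\ge1}\langle\mu_k,r_k\rangle\le\langle\mu,f\rangle$. A probed state has $r_k(z)=1$ and $\mu_k(z)\ge1$, so it contributes at least $1$ to this sum. □

Given a sweep and a number $\lambda>0$, generate paths as follows.

* Start a Poisson number, with mean $\lambda r_0(o)$, of trivial paths at $o$.
* For each $k\ge1$, simulate a Poisson number, with mean $\lambda$, of paths up to layer $k$. Accept each with probability $r_k(X_k)$.
* Extend each trivial or accepted path to layer $n$. From $z\in S_{k-1}$, move to $z'$ with probability $P_k(z,z')h_k(z')/g_{k-1}(z)$.

**Lemma 3.2.** *The completed paths form a Poisson point process in which the path $(z_0,\dots,z_n)$ has intensity $\lambda P(z_0,\dots,z_n)f(z_n)$. Here $P(z_0,\dots,z_k)$ denotes its probability under the chain.*

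**Proof.** We show by induction that the paths present at layer $k$ form a Poisson process with intensity $\lambda P(z_0,\dots,z_k)g_k(z_k)$. This holds for $k=0$.

Suppose it holds for $k-1$. The paths present have $g_{k-1}(z_{k-1})>0$, so their extension probabilities are defined and sum to one by (3). The extended paths have intensity $\lambda P(z_0,\dots,z_k)h_k(z_k)$. This formula also holds when $g_{k-1}(z_{k-1})=0$, since it then gives zero. The newly accepted paths are independent of these and have intensity $\lambda P(z_0,\dots,z_k)r_k(z_k)$. Superposition completes the step, because $h_k+r_k=g_k$. □

**Theorem 3.3.** *Let $Y_1,\dots,Y_s$ be random states, each with law $p$. Let $m_1,\dots,m_s$ be fixed positive integers with sum $m$. There is an algorithm that returns $m_i$ paths for each $i$. Given $Y_1,\dots,Y_s$, all these paths are independent, and those with index $i$ are bridges to $Y_i$. The expected number of runs is*
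$$O\big(\sqrt{mK_*\log(2mK)}+m\big).$$

**Proof.** The algorithm works in rounds $t=0,1,2,\dots$. An index $i$ is *active* until it has received $m_i$ paths. In round $t$, apply Lemma 3.2 with fresh randomness to
$$f=\frac{2^t}{\lambda}\sum_{i\ \mathrm{active}}m_i\,\mathbf 1_{\{Y_i\}}.$$
Assign each path that ends at $y$ to an active index with $Y_i=y$, chosen independently with probability proportional to $m_i$. List the paths of each index in random order. When no index is active, return the first $m_i$ paths of each.

By Poisson thinning, an active index $i$ receives a Poisson number of independent bridges, with mean $m_i2^tp(Y_i)$, independently of the other indices. Activity depends only on these counts. The output therefore has the stated law.

To bound the cost, condition on the endpoints and put $u=2^{t-1}p(Y_i)$. If $u\ge1$, then $i$ is active in round $t$ only if its count in round $t-1$ was below $m_i$. By Chernoff's bound, this has probability at most $(ue^{1-u})^{m_i}\le ue^{1-u}$. The rounds with $u<1$ have $\sum2^t\le4/p(Y_i)$. In the remaining rounds, $u$ runs through a geometric progression, over which $\sum u^2e^{1-u}$ is bounded. Thus, for an absolute constant $C$,
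$$\sum_{t\ge0}2^t\,P(i\text{ active in round }t\mid Y_1,\dots,Y_s)\le\frac{C}{p(Y_i)}.\tag{5}$$
Since $Y_i$ has law $p$,
$$E\frac{\mu(Y_i)}{p(Y_i)}\le K_*,\qquad E\frac1{p(Y_i)}\le K.\tag{6}$$

There are three costs.

* By Lemma 3.1, (5) and (6), all sweeps together take at most $CmK_*/\lambda$ probes in expectation.
* By (5), the expected number of completed paths is at most $Cm$. Extending them takes at most $Cmn$ probes in expectation.
* By (5) and (6), round $t$ occurs with probability at most $CmK2^{-t}$. The expected number of rounds is therefore $O(\log(2mK))$. Each round that occurs uses at most $\lambda n^2$ forward probes in expectation.

Choose $\lambda=n^{-1}\sqrt{mK_*/\log(2mK)}$ and divide the total by $n$. □

**Remark 3.1.** Rare endpoints are expensive, but they are drawn rarely, and in (6) these two effects cancel. The growth as $\sqrt m$ comes from letting every forward path serve all endpoints at once.

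## 4. Measuring the density distance

Let $F$ be a real function of the path and of independent auxiliary randomness, computable in $O(1)$ runs. Put $\|F\|=(EF^2)^{1/2}$ and
$$\Psi(F)=\sum_y\big|E[F;X_n=y]\big|=E\big|E[F\mid X_n]\big|.$$

**Theorem 4.1.** *For $0<\varepsilon\le1/2$, there is an estimator of $\Psi(F)$ with root mean square error at most $\varepsilon\|F\|$. Its expected number of runs is*
$$O\Big(\frac{\sqrt{K_*}}{\varepsilon}\log^{3/2}\frac K\varepsilon+\frac1{\varepsilon^2}\log^2\frac1\varepsilon\Big).\tag{7}$$

**Proof.** Let $Y$ have law $p$. Given $Y$, let $F_1,F_2,\dots$ be the values of $F$ on independent bridges to $Y$, with independent auxiliary randomness. Let $\bar F_l$ be the mean of the first $2^l$ values, and define
$$\Delta_0=|\bar F_0|,\qquad \Delta_l=|\bar F_l|-|\bar F_{l-1}|\quad(l\ge1).$$
We have $E\Delta_0^2=\|F\|^2$. For $l\ge1$,
$$E\Delta_l^2\le E(\bar F_l-\bar F_{l-1})^2=2^{-l}E\operatorname{Var}(F\mid X_n)\le2^{-l}\|F\|^2.$$
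Similarly, $\big|E|\bar F_L|-\Psi(F)\big|\le2^{-L/2}\|F\|$.

For each $l=0,\dots,L$, average $2^{L-l}$ independent copies of $\Delta_l$, and add the averages. The sum has mean $E|\bar F_L|$ and variance at most $(L+1)2^{-L}\|F\|^2$. Its mean square error is therefore at most $(L+2)2^{-L}\|F\|^2$. Take the least $L$ for which $(L+2)2^{-L}\le\varepsilon^2$.

The estimator needs fewer than $2^{L+1}$ independent endpoints, which we simulate directly. It needs $m=(L+1)2^L=O(\varepsilon^{-2}\log^2(1/\varepsilon))$ bridges. One application of Theorem 3.3 supplies them all and gives (7). □

**Corollary 4.2.** *Let $p_T$ and $q_T$ be the laws of two networks on $S$, with a common bound $\Lambda$. Then $D(p_T,q_T)$ can be estimated with root mean square error $\varepsilon$ at the cost (7). Here $K_*$ is the sum of the bounds (2) for the two networks, with $\beta=\varepsilon/8$.*

**Proof.** Let $p$ and $q$ be the final laws of the two chains from Lemma 2.1. Join the chains at their first and last layers, keeping the other layers disjoint. The first step chooses between the chains with equal probabilities. By (1), the vector $\mu$ of the joined chain is at most the sum of the two original vectors.

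Let $F=2$ on the first chain and $F=-2$ on the second. Then $\Psi(F)=D(p,q)$, which is within $4\beta=\varepsilon/2$ of $D(p_T,q_T)$. Apply Theorem 4.1 with accuracy $\varepsilon/4$. □

For an approximate method, a likelihood ratio gives a function $F$ whose norm shrinks with the perturbation. Let $\tilde p_T$ be the law of the method. We assume that its values $\tilde a_j$ along a given path can be computed in $O(1)$ runs. Given a path of the layered chain, the ring times and the labels are drawn from their conditional law, as auxiliary randomness.

**Corollary 4.3.** *Suppose $a_0\le\Lambda/2$, and that at every ring the method satisfies the leap condition*
$$|\tilde a_j-a_j(x)|\le\eta\,a_j(x)\qquad(1\le j\le M),\tag{8}$$
*where $x$ is the current state and $\eta\le1$. Then $D(p_T,\tilde p_T)$ can be estimated with root mean square error $2\varepsilon\,(e^{\eta^2\Lambda T}-1)^{1/2}$ at the cost (7), with $\beta=\varepsilon^2$ in Lemma 2.1.*

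**Proof.** Let $\tilde\pi_j$ be the label probabilities of the method. Let $\mathcal L$ be the product over the rings of $\tilde\pi_j/\pi_j$, evaluated at the labels chosen. Under the exact process, $\tilde p_T(y)-p_T(y)=E[\mathcal L-1;X(T)=y]$.

With $v=a_0(x)/\Lambda\le1/2$, condition (8) gives
$$\sum_{j=0}^M\frac{(\tilde\pi_j-\pi_j)^2}{\pi_j}\le\eta^2v+\frac{\eta^2v^2}{1-v}\le\eta^2.$$
Hence $E\mathcal L^2\le E(1+\eta^2)^R=e^{\eta^2\Lambda T}$. As $E\mathcal L=1$, we get $\|\mathcal L-1\|^2\le e^{\eta^2\Lambda T}-1$.

Apply Theorem 4.1 to $F=(\mathcal L-1)\mathbf 1_{\{R<n-1\}}$. By the Cauchy–Schwarz inequality, the omitted event changes the distance by at most $\sqrt\beta\,\|\mathcal L-1\|$. □

If the method violates (8) with probability $\delta$, use the exact propensities whenever it does. This changes the distance by at most $2\delta$. For small stepsizes, no leap condition is needed.

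**Corollary 4.4.** *Let $\tilde p_T$ be the law of explicit $\tau$-leaping, and suppose membership in $S$ can be tested. Take $n$ from Lemma 2.1 with $\beta=\varepsilon/2$. If $T/\tau$ is an integer and $T/\tau\ge(M+1)^2n^4$, then $D(p_T,\tilde p_T)$ can be estimated with root mean square error $\varepsilon\tau/T$. The expected cost is at most $\sqrt K/\varepsilon+1/\varepsilon^2$ times a fixed polynomial in $M$, $n$ and $\log K$, uniformly in $\tau$.*

**Proof.** Put $A=n(M+1)$. Introduce a reference process that chooses label $j\in\{0,\dots,M\}$ with probability
$$\bar\pi_j(x)=(1-1/n)\,\pi_j(x)+1/A,$$
and cancels firings that leave $S$. This is again a network on $S$, so Lemma 2.1 applies to it.

Let $\mathcal L$ and $\tilde{\mathcal L}$ be the likelihood ratios of the SSA and of $\tau$-leaping with respect to the reference process. Let $J$ be the number of rings that are not the first in their leap. If $J=0$, then $\mathcal L=\tilde{\mathcal L}$. For $R<n-1$, both ratios lie in $[0,eA^J]$. Indeed, a first ring contributes a factor at most $(1-1/n)^{-1}$, and any other ring contributes at most $A$.

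Given $R$, the unordered ring times are independent and uniform. The $i$th of them falls in an already occupied leap with conditional probability at most $(i-1)\tau/T$. Put $\theta=n^2\tau/(2T)$, so that $A^2\theta\le1$. For $R<n-1$, it follows that
$$w_R:=P(J\ge1\mid R)\le\theta,$$
$$E[A^{2J};J\ge1\mid R]\le e^{(A^2-1)\theta}-1+\theta\le2A^2\theta.$$

Now draw the ring times conditionally on $J\ge1$, and set $F=w_R(\mathcal L-\tilde{\mathcal L})$. Set $F=0$ if $R\le1$ or $R\ge n-1$. The conditioning is easy to carry out: first draw the least $i$ that falls in an occupied leap, and then draw the leaps of the rings.

Then $E[F;X_n=y]$ is the part of $p_T(y)-\tilde p_T(y)$ that comes from $\{R<n-1\}$. Moreover,
$$\|F\|^2\le\theta\cdot e^2\cdot2A^2\theta,\qquad\text{so}\qquad\|F\|\le2(M+1)n^3\tau/T.$$
The two methods can be coupled so that they agree when $J=0$. The omitted event therefore changes the distance by at most
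$$2P(J\ge1,\ R\ge n-1)\le E[R^2;R\ge n-1]\,\frac\tau T\le\frac{\varepsilon\tau}{2T}.$$
Apply Theorem 4.1 with accuracy $\varepsilon/(4(M+1)n^3)$, and use (2). □

**Remark 4.1.** In Table 1 of [1], the measured distance stops decreasing once it reaches the self distance. Corollary 4.4 removes this floor. A fixed amount of work determines $D(p_T,\tilde p_T)/\tau$ to a fixed accuracy for all sufficiently small $\tau$.

## 5. Comparing a model with data

Suppose now that $q$ is known only through independent samples. They may come from an experiment, or from any simulator with any stepsize. Estimating $D(p,q)$ then takes nearly $K$ samples in the worst case, even if $p$ is known [5]. Detecting a discrepancy takes far fewer, but the usual tests evaluate $p$ at every data point. The following test avoids those evaluations.

**Theorem 5.1.** *Let $p$ be the final law of a layered chain with $K\ge2$, and let $q$ be an unknown law on $S_n$. For $0<\varepsilon\le1$, there is a test that accepts with probability at least $4/5$ if $q=p$, and rejects with probability at least $4/5$ if $D(p,q)\ge\varepsilon$. For every $q$, it uses in expectation*
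$$O\big(\varepsilon^{-2}\sqrt K\log^{5/2}K\big)\ \text{samples from }q\qquad\text{and}\qquad O\big(\varepsilon^{-2}\sqrt{K_*}\log^{7/2}K\big)\ \text{runs}.$$

**Proof.** Set
$$H=1+\lceil\log_2K\rceil,\qquad\Gamma=\ln(20KH),\qquad\rho=K_*/K,$$
$$s=c\,H^{5/2}\sqrt K/\varepsilon^2,\qquad\lambda=s\sqrt{H\Gamma\rho}\,/n,\qquad c=2\cdot10^4.$$

For each $k\ge1$, simulate a Poisson number, with mean $\lambda$, of paths up to layer $k$. Store the number $N_k(z)$ that end at $z$. The entries of this *table* are independent Poisson variables with means $\lambda p_k(z)$.

Put $\alpha_i=\Gamma2^i/\lambda$. With $r_k$ taken from the sweep of $\alpha_i\mathbf 1_{\{y\}}$, define
$$Z_i(y)=\lambda r_0(o)+\sum_{k\ge1}\sum_zr_k(z)N_k(z).$$
By (4), $EZ_i(y)=\Gamma2^ip(y)$.

We need two lemmas, which are proved in Appendix B.

**Lemma 5.2.** *With probability at least $19/20$, the table has the following property for all $y\in S_n$ and $0\le i<H$. If $2^ip(y)\le1$, then $Z_i(y)\le3\Gamma$. If $2^ip(y)\ge8$, then $Z_i(y)>3\Gamma$.*

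**Lemma 5.3.** *If $U$ and $V$ are independent Poisson variables with means $u$ and $v$, then $(U-V)^2-U-V$ has mean $(u-v)^2$ and variance $4(u-v)^2(u+v)+2(u+v)^2$.*

*The filter.* There are $H$ levels $b=1,2,4,\dots,2^{H-1}$. Put $I_b=\max(0,\lfloor\log_2(K/b)\rfloor)$. To filter a state $y$ at level $b$, perform the sweeps of $\alpha_i\mathbf 1_{\{y\}}$ for $i=0,\dots,I_b$ in order. Stop and discard $y$ as soon as either of the following occurs:

* sweep $i$ would need more than $\alpha_i\rho b$ probes;
* $Z_i(y)>3\Gamma$.

Let $B_b$ be the set of states that would not be discarded. It depends only on the table, and it is never computed in full.

*The test.* At level $b$, put $s_b=s/\sqrt b$. Draw independent samples from $q$ and from $p$, each of Poisson size with mean $s_b$. Let $U_y$ and $V_y$ be their counts, and compute
$$\Phi_b=\sum_{y\in B_b}\big[(U_y-V_y)^2-U_y-V_y\big].\tag{9}$$
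A term vanishes if $U_y+V_y\le1$, so only states seen at least twice need to be filtered.

Let $\delta_b^2=\varepsilon^2b/(4KH^2)$. Reject if $\Phi_b>s_b^2\delta_b^2/2$ at some level. Also stop and reject if filtering would need more than $1280H\Gamma\rho s^2/\lambda$ probes in total. Otherwise accept.

Since $\sum_bs_b\le4s$, the number of samples is as claimed. The table and the filter take $O(ns\sqrt{H\Gamma\rho})$ probes in expectation, which gives the stated number of runs.

*Properties of the filter.* Fix a table with the property in Lemma 5.2. Define
$$\omega(y)=\max\big(Kp(y),\ \mu(y)/\rho\big).$$
Then $\omega\le K$ and $\sum_y\omega(y)\le2K$. The sets $A_1=\{\omega\le1\}$ and $A_b=\{b/2<\omega\le b\}$, for levels $b\ge2$, partition $S_n$, and $|A_b|\le4K/b$. We claim three facts.

(a) $A_b\subset B_b$. If $y\in A_b$, then $\mu(y)\le\rho b$, so by Lemma 3.1 no sweep exceeds its allowance. Also $2^ip(y)\le1$ for $i\le I_b$, so $Z_i(y)\le3\Gamma$.

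(b) $\sum_{y\in B_b}p(y)^2\le w_b^2$, where $w_b=4\sqrt{b/K}$. A state in $B_b$ has $2^{I_b}p(y)<8$. Since $2^{I_b}>K/(2b)$, this gives $p(y)<16b/K$.

(c) Filtering $y$ at level $b$ takes at most $32\Gamma\rho b/(\lambda p(y))$ probes. The filter stops no later than the first $i$ with $2^ip(y)\ge8$. The values $2^i$ that it uses therefore sum to at most $32/p(y)$.

Write $\delta^2=\sum_{y\in B_b}(p(y)-q(y))^2$. By (b), the Euclidean norm of $p+q$ on $B_b$ is at most $2w_b+\delta$. Lemma 5.3 then gives
$$E\Phi_b=s_b^2\delta^2,\qquad\operatorname{Var}\Phi_b\le4s_b^3\delta^2(2w_b+\delta)+2s_b^2(2w_b+\delta)^2.\tag{10}$$

*The case $q=p$.* A state is seen at least twice at level $b$ with probability at most $2s_b^2p(y)^2$. By (c), the expected number of filter probes at this level is at most
$$\sum_{y:\,p(y)>0}2s_b^2p(y)^2\,\frac{32\Gamma\rho b}{\lambda p(y)}=\frac{64\Gamma\rho s^2}{\lambda}.$$
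By Markov's inequality, the total allowance is exceeded with probability at most $1/20$.

By (10) with $\delta=0$ and Chebyshev's inequality, level $b$ causes rejection with probability at most
$$\frac{32w_b^2}{s_b^2\delta_b^4}=\frac{8192}{c^2H}\le\frac1{20H}.$$
Including the failure probability of the table, the test rejects with probability at most $3/20$.

*The case $D(p,q)\ge\varepsilon$.* Some level has $\sum_{y\in A_b}|p(y)-q(y)|\ge\varepsilon/H$. By (a) and the Cauchy–Schwarz inequality, $\delta\ge\delta_b$ at this level. Therefore
$$\xi:=\frac{2w_b+\delta}{s_b\delta^2}\le\frac{2w_b}{s_b\delta_b^2}+\frac1{s_b\delta_b}\le\frac{34}c.$$
By (10) and Chebyshev's inequality,
$$P\big(\Phi_b\le s_b^2\delta^2/2\big)\le16\xi+8\xi^2\le1/20.$$
Exceeding the allowance also causes rejection. Including the failure probability of the table, the test accepts with probability at most $1/10$. □

**Remark 5.1.** To test against the law $p_T$ of a network, run the test with $\varepsilon/2$. In Lemma 2.1, take $\beta\le\varepsilon/4$ and also $\beta\le1/(80s)$. Samples from $p_T$ and from $p$ can then be coupled so that they all agree with probability at least $19/20$. The test succeeds with probability at least $3/4$, and $n=O(\Lambda T+\log(K/\varepsilon))$.

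**Remark 5.2.** The number of samples is optimal up to logarithms, since order $\sqrt K/\varepsilon^2$ is necessary even when $p$ is known to be uniform [9]. For fixed $\varepsilon$ and this many observations, a test that uses the model only as a source of samples needs $K$ runs up to logarithms [7].

## 6. Accuracy limitations

In this section, the two networks are available only through evaluations of their propensities, and we count these evaluations. We use the following result of Jiao, Han and Weissman [5, Theorem 3].

*For each $C\ge1$ there is $c_C>0$ with the following property. If $N\ge Q/\ln Q$ and $\ln N\le C\ln Q$, there is a law $q$ on $Q$ points such that every estimator of $D(p,q)$, based on a Poisson number of samples from $p$ with mean $N$, has mean square error at least $c_CQ/(N\ln N)$ for some $p$.*

**Theorem 6.1.** *Fix $a\ge1$. There are $c,\varepsilon_0>0$ such that the following holds for all sufficiently large $Q=2^m$ and every power of two $\varepsilon\in[Q^{-a},\varepsilon_0]$. There is a family of pairs of networks on a box with $K=\Theta(Q^2\varepsilon^{-2}\log Q)$ states. They have $O(\log K)$ species and channels, $\Lambda=1$ and $T=O(\log K)$. Any algorithm that estimates $D(p_T,q_T)$ with root mean square error at most $\varepsilon$ on every pair makes, on some pair, at least*
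$$\frac{c\sqrt K}{\varepsilon\log^{5/2}K}$$
*evaluations in expectation.*

For large $a$, this covers accuracies down to $K^{-1/2+\delta}$ for any fixed $\delta>0$. On these networks, Corollary 4.2 uses $\tilde O(\sqrt K/\varepsilon)$ evaluations, so the bounds match up to logarithms.

**Proof.** Define $r$ by $2^{r-1}=Q/\varepsilon^2$, and put $\ell=2r+m$. The state consists of a counter in $\{0,\dots,\ell\}$ and two bit strings $u\in\{0,1\}^r$ and $v\in\{0,1\}^m$, all initially zero. Thus $K=(\ell+1)2^{r+m}$.

Each channel raises the counter by one and changes at most one bit. Until the counter reaches $\ell$, the total propensity is $1$. Given a map $\varphi:\{0,1\}^r\to\{0,1\}^m$, the counter selects the following instructions in order.

1. Set $u_1=0$ in the first network, and $u_1=1$ in the second.
2. For $i=2,\dots,r$, set $u_i$ to a fair random bit.
3. For $i=1,\dots,m$, set $v_i=\varphi(u)_i$.
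4. For $i=1,\dots,r$, set $u_i=0$.

These rules define the propensities on the whole box. Each evaluation depends on at most one value of $\varphi$.

Let $\hat p$ and $\hat q$ be the empirical laws of $\varphi(u)$ over $\{u_1=0\}$ and over $\{u_1=1\}$. They are the laws of $v$ when the two networks finish. With $T=4\ell$, a network fails to finish with probability at most $e^{-\ell}\le\varepsilon/4$. Hence
$$|D(p_T,q_T)-D(\hat p,\hat q)|\le\varepsilon.\tag{11}$$

Suppose an algorithm has error at most $\varepsilon$ and uses at most $W$ evaluations in expectation on every pair. Stopped after $10W$ evaluations, it is within $4\varepsilon$ with probability at least $1-1/10-1/16$. Take the median of $O(\log(1/\varepsilon))$ repetitions and clip it to $[0,2]$. This gives root mean square error at most $5\varepsilon$ with at most $W'=O(W\log(1/\varepsilon))$ evaluations.

Let $p$ and $q$ be laws on $\{0,1\}^m$. Draw the values $\varphi(u)$ independently, from $p$ if $u_1=0$ and from $q$ if $u_1=1$, each when it is first needed. By the Cauchy–Schwarz inequality,
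$$E\,D(\hat p,p)^2\le Q/2^{r-1}=\varepsilon^2,$$
and the same holds for $q$. With (11), we obtain an estimator of $D(p,q)$ that uses at most $W'$ samples and has root mean square error at most $8\varepsilon$.

Let $C=2a+1$. Choose $0<c_1\le1$ with $c_C/(c_1C)>65$, and choose $\varepsilon_0\le1/2$ with $\varepsilon_0^2\le c_1$. Then $N=c_1Q/(\varepsilon^2\ln Q)$ meets the conditions of the quoted result. The resulting lower bound on the mean square error exceeds $65\varepsilon^2$.

If $W'\le N/2$, a Poisson sample of mean size $N$ is too small for our estimator with probability at most $e^{-N/8}$. We would then have mean square error at most $64\varepsilon^2+4e^{-N/8}$, which is at most $65\varepsilon^2$ for large $Q$. This is a contradiction, so
$$W\ge\frac{c\,Q}{\varepsilon^2\log Q\,\log(1/\varepsilon)}.\tag{12}$$
Finally, $Q/\varepsilon=\sqrt{K/(2\ell+2)}$ and $\ell=O(\log K)$. □

Call an algorithm *forward* if it evaluates propensities only at states it has reached from $x_0$ by firings of positive propensity in either network. It may choose the firings freely and restart from any state it has reached. It is given a bound on $|S|$, but not the set $S$. This class includes independent and coupled SSA runs, splitting, likelihood ratios along SSA paths, and forward integration of the master equation.

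**Theorem 6.2.** *There are constants $c,\varepsilon_1>0$ and arbitrarily large $K$ with the following property. There is a family of pairs of networks on at most $K$ states, with $O(\log K)$ species and channels, $\Lambda=1$ and $T=O(\log K)$, on which every forward algorithm with root mean square error at most $\varepsilon_1$ needs at least $cK/\log^2K$ expected evaluations in the worst case. On the same family, Corollary 4.2 needs $\tilde O(\sqrt K)$ evaluations.*

**Proof.** Use the construction above with $a=1$ and a fixed power of two $\varepsilon=\varepsilon_1\le\varepsilon_0$. Let $S$ be the set of states reachable in at least one of the two networks, and set all propensities to zero outside $S$. The networks differ only in their first instruction, so neither can leave $S$.

Every state of $S$ lies on the path determined by some string $u$. Hence $|S|\le K:=(\ell+1)2^r=\Theta(Q\log Q)$. A forward algorithm receives the same answers as it would on the box, so (12) gives $W\ge cQ/\log Q$. This is the stated lower bound.

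Corollary 4.2 needs only an upper bound on $|S|$, and here $n=O(\log K)$. This gives the upper bound. □

## 7. Conclusion and discussion

The self distance is a limit for histograms of independent runs, but it is not a limit for measuring the distance between reaction networks. With access to the predecessors of a state, both questions of [1] can be answered at a cost whose dependence on $K$ is a square root, up to logarithms. For species with a common range, this halves the exponent of the dimension. For general propensities, Section 6 shows that this is the best possible, and that forward methods cannot achieve it.

The results have three limitations. First, the cost is still exponential in the number of species, and $K$ counts all states of $S$, including unlikely ones. The networks of Theorem 6.1 reach only $\tilde O(\sqrt K/\varepsilon)$ states of their box, so $K$ cannot in general be replaced by the number of reachable states. Second, the lower bounds use arbitrary propensity functions. They do not exclude faster methods for explicitly given mass-action networks. Third, we have not determined whether the gap between $K$ and $K_*$ is necessary. The constants have not been optimized, and we report no numerical experiments.

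## Appendix A. Proof of Lemma 2.1

For $x\ge0$ we have $x^2\le3e^{x/2}$. Also $\mathbf 1_{\{R\ge n-1\}}\le e^{(R-n+1)/2}$. Therefore
$$E[R^2;R\ge n-1]\le3\exp\big((e-1)\Lambda T-(n-1)/2\big)\le\beta.$$
In particular, $P(R\ge n-1)\le\beta$.

Let $R'=\min(R,n-1)$. Take $S_k=S\cup\{o\}$ for $0<k<n$, and $S_n=S$. At step $k$, the waiting state $o$ moves to $x_0$ with probability $P(R'=n-k\mid R'\le n-k)$, and otherwise stays at $o$. A state in $S$ undergoes one ring of the SSA. The number of rings performed has the law of $R'$, so $D(p,p_T)\le2\beta$.

The predecessors of $y\in S$ are among $y$, $o$ and the states $y-\nu_j$. A probe therefore takes $O(M)$ evaluations.

By (1), $\mu_1\equiv1$, with total mass $K+1$. For $k\ge2$, the matrix $P_k$ preserves mass and $\mu_{k-1}\ge1$. Hence
$$\sum_z\mu_k(z)-\sum_z\mu_{k-1}(z)=\sum_z\big(1-(\mu_{k-1}P_k)(z)\big)_+\le\sum_z\Big(1-\sum_xP_k(x,z)\Big)_+.$$
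The waiting state contributes at most $1$ to the last sum. A state $y\in S$ contributes at most $\Lambda^{-1}\big(\sum_j[a_j(y)-a_j(y-\nu_j)]\big)_+$. Each step thus adds at most $1+\kappa K/\Lambda$ to the total mass, which gives (2). □

## Appendix B. Proofs of Lemmas 5.2 and 5.3

For $0\le r\le1$ and real $t$, convexity gives $e^{tr}-1\le r(e^t-1)$. Also $t\le e^t-1$. Apply the first inequality to the Poisson terms of $Z=Z_i(y)$, and the second to its constant term. This gives
$$Ee^{tZ}\le\exp\big((e^t-1)EZ\big).$$
If $EZ\le\Gamma$, taking $t=1$ gives $P(Z>3\Gamma)\le e^{(e-4)\Gamma}\le e^{-\Gamma}$. If $EZ\ge8\Gamma$, taking $t=-1$ gives
$$P(Z\le3\Gamma)\le e^{3\Gamma-8(1-1/e)\Gamma}\le e^{-\Gamma}.$$
A union bound over the $KH$ pairs $(y,i)$ proves Lemma 5.2.

For Lemma 5.3, which is the moment calculation used in [6], put $\bar U=U-u$ and $\bar V=V-v$. Then
$$(U-V)^2-U-V=(u-v)^2+2(u-v)(\bar U-\bar V)+(\bar U^2-U)+(\bar V^2-V)-2\bar U\bar V.$$
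The variables $\bar U$, $\bar V$, $\bar U^2-U$, $\bar V^2-V$ and $\bar U\bar V$ are centered and uncorrelated. Their variances are $u$, $v$, $2u^2$, $2v^2$ and $uv$. Both formulas follow. □
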